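# The Completeness of a Simple Mixed-Integer Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cuts that the mixing set $S=\{(x,y)\in\mathbb R\times\mathbb Z^n: x+B_jy_j\ge\beta_j,\ j=1,\dots,n\}$, with arbitrary positive rational capacities $B_j$, provides for general mixed-integer programs. Our main result is that these cuts are *complete*. For a feasible rational program with $d$ integer variables, every rational valid inequality comes from a single mixing set whose at most $2^d+d$ rows are nonnegative combinations of the constraints. If the program has complete continuous recourse and a bounded LP relaxation, finitely many such relaxations give the optimal value for all right-hand sides. The number of capacities is nearly best possible, however many rows are allowed. For $d\ge5$, one round of cuts may require $2^d$ pairwise nondivisible capacities. For $d\ge2$, with at most $2^{d-1}$ of them, every finite number of rounds may fail. Finally, for bounded pure integer programs, a divisible chain and one more capacity give the whole integer hull.

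**Keywords:** mixed-integer programming, cutting planes, simple mixed-integer set, mixing inequalities, value function

## 1 Introduction

A successful way to generate cuts for a mixed-integer program (MIP) is to aggregate its constraints until they take the form of a *simple* set, and then to apply an inequality valid for that set. Marchand and Wolsey [17] did so with the one-row set behind the mixed-integer rounding (MIR) cut of Nemhauser and Wolsey [19]. Günlük and Pochet [15] did so with several rows that share one continuous variable. A basic question about this approach is which valid inequalities it can reach.

We answer this question for the *mixing set*

$$S=\{(x,y)\in\mathbb R\times\mathbb Z^n:\ x+B_jy_j\ge\beta_j,\ j=1,\dots,n\},$$

where the *capacities* $B_j$ are positive rationals. The customary bound $x\ge0$ can be treated as one more row. In [15] all capacities are equal. Zhao and de Farias [21] described the polar of the set, mainly for divisible capacities $B_1|\cdots|B_n$, and closed by asking about nondivisible capacities and about the use of their theory in general MIP. The divisible case is now known to have polynomial-time algorithms and compact extended formulations [5, 6, 22]. For arbitrary capacities, Eisenbrand and Rothvoss [13] showed that optimization over the set is NP-hard.

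With equal capacities the reach of the approach is limited. Cook, Kannan and Schrijver [8] gave a valid inequality, for a MIP with two integer variables, that no finite sequence of MIR cuts produces. Dash and Günlük [10] proved that the inequalities of [15] have finite MIR rank, so these do not produce it either. The classical families that yield all valid inequalities come from multi-term disjunctions or lattice-free sets; see Jörg [16], Del Pia and Weismantel [11], and Dash et al. [9]. In particular, Jörg showed that $2^d$ terms are sufficient, and can be necessary, in one round with $d$ integer variables. Averkov, Basu and Paat [1] found a related threshold for approximating corner polyhedra. We know of no earlier completeness result for mixing sets.

Our main result (Theorem 2) is that **every rational valid inequality of a feasible rational MIP with $d$ integer variables is a mixing cut with at most $2^d+d$ rows.** The derivation uses one aggregation and one mixing inequality, with no recursion, and $x$ and $y$ are linear functions of the original variables. Through the polar of [21], the validity of any such inequality thus reduces to a lower bound on a sum of sawtooth functions of one real variable. This is a statement about the strength of the cuts; it does not give an efficient separation algorithm.

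We derive the result from a version that is uniform in the right-hand side (Theorem 1). The value function of a rational MIP with complete continuous recourse and a bounded LP relaxation is a finite maximum of subadditive *mixing functions*. Each has one layer of rounding and one scalar minimization. By comparison, the closed forms of Blair and Jeroslow [3] and of Williams and Hooker [20] for pure integer programs, and that of Blair [2] for MIP, use nested roundings.

We also determine how far from divisible the capacities must be. In the worst case, one round needs between $2^d$ and $2^d+d$ pairwise nondivisible capacities when $d\ge5$, and finitely many rounds need more than $2^{d-1}$ when $d\ge2$. The lower bounds place no limit on the number of rows or of distinct capacities. Bounded pure integer programs behave differently: one capacity outside a divisible chain is enough.

We proceed as follows. In Section 2 we define mixing cuts and obtain the inequality of Cook, Kannan and Schrijver from four rows. In Section 3 we prove completeness. In Section 4 we prove the lower bounds. In Section 5 we treat pure integer programs and list open questions.

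## 2 Mixing Cuts

In this section we define the cuts. We first restate the description of the polar in [21] in terms of slacks. We then apply it to a general convex set and record two facts for later use. Finally, we give an example.

We write $B|B'$ if $B'/B$ is an integer, $a\bmod B$ for the remainder in $[0,B)$, and $\mathbf 1$ for a vector of ones. Throughout, $d\ge1$. The *slacks* of $S$ are $s_j=x+B_jy_j-\beta_j$. The possible left-hand sides form the additive group

$$\Lambda=\{(x+B_1y_1,\dots,x+B_ny_n):\ x\in\mathbb R,\ y\in\mathbb Z^n\}.$$

For weights $\delta\in\mathbb R^n_+$, the *mixing function* is

$$F(\beta)=\min\{\delta^T\sigma:\sigma\in\Lambda,\ \sigma\ge\beta\}=\min_{x\in\mathbb R}\sum_{j=1}^n\delta_j\left(x+B_j\left\lceil\frac{\beta_j-x}{B_j}\right\rceil\right).\tag{1}$$

The last sum is periodic and right-continuous in $x$, and it is nondecreasing between consecutive points of the form $\beta_j+kB_j$, $k\in\mathbb Z$. So the minimum is attained at one of finitely many such points. These points index the inequalities of the polar in [21].

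The function $F$ is nondecreasing, and it is subadditive because $\Lambda$ is a group. Since $F(\beta+\tau\mathbf 1)=F(\beta)+\tau\sum_j\delta_j$, it is also continuous.

**Proposition 1** *The valid inequalities for $S$ are the inequalities*

$$\sum_{j=1}^n\delta_js_j\ge\alpha\tag{2}$$

*with $\delta\ge0$ and $\alpha\le F(\beta)-\delta^T\beta$.*

**Proof** Any linear inequality can be written as $\delta_0x+\sum_j\delta_js_j\ge\alpha$. We can shift $x$ in either direction by a common multiple of the capacities and adjust $y$ so that no slack changes. Validity therefore forces $\delta_0=0$. Increasing $y_j$ shows that $\delta_j\ge0$. The bound on $\alpha$ is (1). □

Let $K\subseteq\mathbb R^d\times\mathbb R^p$ be convex, with variables $(z,w)$, and let $X(K)=K\cap(\mathbb Z^d\times\mathbb R^p)$. A *mixing relaxation* of $K$ consists of a set $S$, an affine function $x(z,w)$, and affine functions $y_j(z)$ with integer coefficients, such that all rows of $S$ hold on $K$. Substituting these functions into (2) gives a *mixing cut*, which is valid for $X(K)$.

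Constant terms can be moved into $\beta$ without changing the set of slack vectors. So a mixing relaxation amounts to functions $s_j(z,w)=a_j^Tz+h^Tw-\beta_j$ that are nonnegative on $K$, share the same $h$, and satisfy

$$a_j-\xi\in B_j\mathbb Z^d,\qquad j=1,\dots,n,\tag{3}$$

for some $\xi\in\mathbb R^d$. Here $x=\xi^Tz+h^Tw$ and $y_j=(a_j-\xi)^Tz/B_j$. Two facts follow at once.

**(F1)** If $B_i|B_j$, then $a_i-a_j\in B_i\mathbb Z^d$.

**(F2)** Let $z$ be integral, with $(z,w)$ not necessarily in $K$. Replace some of the numbers $s_j(z,w)$, including all negative ones, by $s_j(z,w)\bmod B_j$. The result is the slack vector of a point of $S$, so it satisfies (2).

The *width* of a mixing cut is the largest number of its capacities none of which divides another. Divisible capacities have width 1. We denote by $\mathcal M_\kappa(K)$ the set of points of $K$ that satisfy all mixing cuts for $K$ of width at most $\kappa$.

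The bound $x\ge0$ yields no further cuts. It can be replaced by a row $x+B_0y_0\ge0$, where $B_0$ is a common multiple of the capacities and $y_0(z)=0$. This preserves both the slack vectors and the width. Conversely, if $K$ is bounded, we can make $x\ge0$ hold on $K$ by adding a constant to $x$ and to every $\beta_j$.

**Example 1** A standard form of the example of [8] is

$$t\le z_1,\qquad t\le z_2,\qquad t\le2-z_1-z_2,\qquad z\in\mathbb Z^2,\ t\in\mathbb R.$$

The inequality $t\le0$ is valid and has infinite MIR rank. Let $x=77z_1+64z_2-t$ and

$$y_1=-19z_1-16z_2,\quad y_2=-11z_1-9z_2,\quad y_3=-6z_1-5z_2,\quad y_4=-12z_1-10z_2.$$

The three constraints, and their combination with weights $(91,52,28)/171$, become

$$x+4y_1\ge0,\qquad x+7y_2\ge0,\qquad x+13y_3\ge-2,\qquad x+\tfrac{364}{57}y_4\ge-\tfrac{56}{171}.$$

We claim that this mixing set, in which $y$ now ranges over all of $\mathbb Z^4$, satisfies

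$$3x+2y_1+5y_2+11y_3+6y_4\ge0.\tag{4}$$

Put $k=3y_4-y_1-y_2-y_3$. Then (4) reads $s_1+s_2+s_3+2k\ge2$, and the fourth row reads $s_1/4+s_2/7+s_3/13+k\ge0$. The case $k\ge1$ is clear. If $k\le-1$, then $s_1+s_2+s_3\ge-4k$, and (4) follows. If $k=0$, the nonnegative integer

$$\lfloor s_1\rfloor+\lfloor s_2\rfloor+\lfloor s_3\rfloor=3\lfloor x\rfloor+4y_1+7y_2+13y_3+2$$

is congruent to 2 modulo 3, and (4) follows again. In the original variables, (4) is $t\le0$. □

## 3 Completeness of Mixing Cuts

In this section we prove the main result. A mixing relaxation forgets the linear relations among the $y_j$, so it has points that come from no integral $z$. Lemma 1 shows that $d$ redundant rows and suitable capacities remove all such points from a given bounded region. Lemma 2 shows that one bounded region suffices for all right-hand sides. We combine the lemmas in Theorem 1 and deduce completeness in Theorem 2.

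Suppose that (3) holds. We call a vector *genuine* if it has the form $(\tau+a_j^Tz)_j$ with $\tau\in\mathbb R$ and $z\in\mathbb Z^d$. By (3), the genuine vectors form a subgroup of $\Lambda$.

**Lemma 1** *Let $a_1,\dots,a_r\in\mathbb Z^d$, and let $R$ be a positive integer. There are rational convex combinations $a_{r+k}=\sum_{i=1}^r\theta_{ki}a_i$, $k=1,\dots,d$, and positive rationals $B_1,\dots,B_{r+d}$, such that (3) holds for some $\xi\in\mathbb Z^d$ and every $\sigma\in\Lambda$ with $\|\sigma\|_\infty\le R$ is genuine.*

Our example already contains the idea of the proof.

**Example 1 (Continued)** Here $a_1=(1,0)$, $a_2=(0,1)$ and $a_3=(-1,-1)$. An integer vector $\sigma$ equals $(\tau+a_i^Tz)_{i\le3}$ for some integral $\tau$ and $z$ iff $\sigma_1+\sigma_2+\sigma_3\equiv0\pmod3$. The capacities $4,7,13$ are pairwise coprime, so the Chinese remainder theorem provides $\xi=(77,64)$. They are also congruent to 1 modulo 3, so the congruence passes to $y_1+y_2+y_3$. The fourth row, whose weights are proportional to $1/4,1/7,1/13$, enforces it when the slacks are small. □

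**Proof of Lemma 1** Let $\Gamma=\{(\tau+a_i^Tz)_{i\le r}:\tau\in\mathbb Z,\ z\in\mathbb Z^d\}$. We first find a positive integer $q$ and positive integer vectors $\pi_1,\dots,\pi_d\in\mathbb Z^r$ such that the congruences

$$\pi_k^T\sigma\equiv0\pmod q,\qquad k=1,\dots,d,\tag{5}$$

hold on $\Gamma$, and every $\sigma\in\mathbb Z^r\cap[-R,R]^r$ that satisfies them lies in $\Gamma$.

The group $\mathbb Z^r/\Gamma$ is the quotient of $\mathbb Z^r/\mathbb Z\mathbf 1\cong\mathbb Z^{r-1}$ by a subgroup with $d$ generators. By the Smith normal form,

$$\mathbb Z^r/\Gamma\cong\mathbb Z/m_1\times\cdots\times\mathbb Z/m_d\times\mathbb Z^e$$

with $m_k\ge1$ and $e\ge0$. Let the positive integer $T$ bound the absolute values of the $\mathbb Z^e$-coordinates of the images of $\mathbb Z^r\cap[-R,R]^r$. Choose $m_0>(2T+1)^e$ coprime to $m_1$. The homomorphism $g\mapsto\sum_l(2T+1)^{l-1}g_l$ from $\mathbb Z^e$ to $\mathbb Z/m_0$ sends no nonzero vector of $[-T,T]^e$ to zero.

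Since $\mathbb Z/m_0\times\mathbb Z/m_1$ is cyclic, we obtain a homomorphism from $\mathbb Z^r$ to a product of $d$ cyclic groups. It vanishes on $\Gamma$ and at no other integer point of $[-R,R]^r$. Each of the cyclic groups embeds in $\mathbb Z/q$ for $q=m_0m_1\cdots m_d$. This gives (5), and adding multiples of $q$ makes all entries $\pi_{ki}$ positive.

Next, let $C$ be a multiple of $q\cdot r!$ larger than $2R\max_k\|\pi_k\|_1$, and put $B_i=1+iC$ for $i\le r$. These are the moduli of Gödel's $\beta$-function. They are pairwise coprime, because a prime dividing two of them would divide $C$. By the Chinese remainder theorem there is $\xi\in\mathbb Z^d$ such that $W_i=(a_i-\xi)/B_i$ is integral for all $i\le r$. Define

$$H_k=\sum_{i=1}^r\frac{\pi_{ki}}{B_i}<\frac1{2R},\qquad\theta_{ki}=\frac{\pi_{ki}}{B_iH_k},\qquad B_{r+k}=\frac q{H_k}.$$

Since $B_i\equiv1\pmod q$, we have $W_i\equiv a_i-\xi\pmod q$. For each coordinate $l$, the vector $(a_{il}-\xi_l)_{i\le r}$ lies in $\Gamma$. So (5) gives $\sum_i\pi_{ki}W_i\in q\mathbb Z^d$, and

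$$a_{r+k}-\xi=\frac1{H_k}\sum_{i=1}^r\pi_{ki}W_i\in B_{r+k}\mathbb Z^d.$$

This proves (3).

Finally, let $\sigma_j=x+B_jy_j$ with $y$ integral and $\|\sigma\|_\infty\le R$. For each $k$,

$$H_k\Big(\sigma_{r+k}-\sum_{i=1}^r\theta_{ki}\sigma_i\Big)=qy_{r+k}-\sum_{i=1}^r\pi_{ki}y_i.\tag{6}$$

The left side has absolute value at most $2RH_k<1$, and the right side is an integer. So both are zero.

For $i\le r$ we have $\lfloor\sigma_i\rfloor=\lfloor x\rfloor+B_iy_i\equiv\lfloor x\rfloor+y_i\pmod q$. Because $\mathbf 1\in\Gamma$ and the right side of (6) vanishes, the vector $(\lfloor\sigma_i\rfloor)_{i\le r}$ satisfies (5). It lies in $[-R,R]^r$, and hence in $\Gamma$. Adding the fractional part of $x$ gives $\sigma_i=\tau+a_i^Tz$ for $i\le r$, with $z$ integral. Because the left side of (6) vanishes, the same formula holds for the last $d$ entries. □

For the next lemma, fix $a_1,\dots,a_m\in\mathbb Z^d$. For $I\subseteq\{1,\dots,m\}$ and $\beta\in\mathbb R^m$, let

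$$v_I(\beta)=\inf\{t:\ t+a_i^Tz\ge\beta_i\ \ \forall i\in I,\ z\in\mathbb Z^d\}.$$

A finite infimum is attained, since the best $t$ for each $z$ lies in $\bigcup_i(\beta_i+\mathbb Z)$. We call $I$ *critical* for $\beta$ if $v_I(\beta)$ is finite and decreases whenever an element is removed from $I$.

We use two classical results. By Doignon's theorem [12], if finitely many convex sets in $\mathbb R^d$ have no common integer point, then at most $2^d$ of them already have none. By Stiemke's lemma, either some strictly positive combination of given vectors $a_i$ is zero, or some $g$ has $a_i^Tg\ge0$ for all $i$ with at least one strict inequality. The proof of (c) below adapts the proximity argument of Cook et al. [7].

**Lemma 2** *There is a constant $\Delta$, depending only on $a_1,\dots,a_m$, such that whenever $I$ is critical for some $\beta$:*

*(a) $|I|\le2^d$;*

*(b) $\sum_{i\in I}\lambda_ia_i=0$ for some positive rationals $\lambda_i$ with sum 1;*

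*(c) every optimal $z^*$ satisfies $v_I(\beta)+a_i^Tz^*-\beta_i\le\Delta$ for all $i\in I$.*

**Proof** Let $v=v_I(\beta)$ and $O_i=\{z:v+a_i^Tz>\beta_i\}$. The sets $O_i$, $i\in I$, have no common integer point. For each $i\in I$, however, some integer point $z^i$ lies in all of them except $O_i$. Doignon's theorem gives (a).

If (b) fails, there is an integer vector $g$ with $a_j^Tg\ge0$ for all $j\in I$ and $a_i^Tg>0$ for some $i\in I$. Adding a large integer multiple of $g$ to $z^i$ gives a common integer point, a contradiction.

For (c), fix a finite set of integer generators for each of the cones $\{g:\pm a_j^Tg\ge0,\ j=1,\dots,m\}$, one cone for each choice of signs. Let $\Delta=\max_j\sum_g|a_j^Tg|$, where the sum runs over all these generators. Given $i\in I$, write $z^i-z^*=\sum_g\mu_gg$ with $\mu_g>0$, using generators of a single cone. Put $\mu'_g=\mu_g-\lceil\mu_g\rceil+1$, so that $0<\mu'_g\le\min\{1,\mu_g\}$. The point $z'=z^*+\sum_g\mu'_gg$ is integral.

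Let $j\in I\setminus\{i\}$. If $a_j^Tg\le0$ for all generators used, then $a_j^Tz'\ge a_j^Tz^i$. Otherwise these numbers are all nonnegative and one is positive, so $a_j^Tz'>a_j^Tz^*$. In both cases $z'\in O_j$. Hence $z'\notin O_i$, and

$$v+a_i^Tz^*-\beta_i\le a_i^T(z^*-z')\le\Delta.$$

□

We now consider the value function

$$v(b)=\min\{c^Tz+h^Tw:\ Az+Gw\ge b,\ z\in\mathbb Z^d,\ w\in\mathbb R^p\},\tag{7}$$

where $A,G,c,h$ are rational and $b$ is real. We say that (7) has *complete continuous recourse* if $Gw>0$ for some $w$.

**Theorem 1** *Suppose that (7) has complete continuous recourse and that its LP relaxation has a finite optimal value. There are finitely many rational matrices $U_I\ge0$, each with at most $2^d+d$ rows, and mixing functions $F_I$, all independent of $b$, with the following properties. For every real $b$, the system $U_I(Az+Gw)\ge U_Ib$ is a mixing relaxation, the inequality $c^Tz+h^Tw\ge F_I(U_Ib)$ is one of its mixing cuts, and*

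$$v(b)=\max_IF_I(U_Ib).$$

**Proof** The set $\{u\ge0:u^TG=h^T\}$ is nonempty by LP duality, and it is bounded by complete recourse. Let $u_1,\dots,u_m$ be its vertices. Put

$$t=c^Tz+h^Tw,\qquad a_i=A^Tu_i-c,\qquad\beta_i=u_i^Tb.$$

We may assume that the $a_i$ are integral, by scaling the objective and undoing the scaling in the weights $\delta$. Aggregating the constraints with $u_i$ gives the row $t+a_i^Tz\ge\beta_i$. For fixed $z$, LP duality shows that the least feasible value of $t$ is $\max_i(\beta_i-a_i^Tz)$. Therefore $v(b)=v_{\{1,\dots,m\}}(\beta)$. This value is finite for every $b$, because the dual of the LP relaxation is feasible.

We construct one relaxation for each set $I$ that has properties (a) and (b) of Lemma 2. Neither property involves $b$. Number the rows of $I$ as $1,\dots,r$ and discard the others. Let $\varepsilon=\min_i\lambda_i/(d+1)$, and apply Lemma 1 with $R\ge\Delta/\varepsilon$. Put $u_{r+k}=\sum_i\theta_{ki}u_i$, and let $U_I$ have the rows $u_1^T,\dots,u_{r+d}^T$. From now on, $\beta=U_Ib$. The aggregated rows are

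$$t+a_j^Tz\ge\beta_j,\qquad j=1,\dots,r+d.$$

By (3), they form a mixing relaxation with $x=t+\xi^Tz$.

Let $F_I$ be the mixing function with the capacities of Lemma 1 and the weights

$$\delta_i=\lambda_i-\varepsilon\sum_{k=1}^d\theta_{ki}\quad(i\le r),\qquad\delta_{r+k}=\varepsilon\quad(k\le d).$$

Then $\delta_j\ge\varepsilon$ for all $j$, $\sum_j\delta_j=1$, and $\sum_j\delta_ja_j=0$. So the strongest cut (2) with these weights is $t\ge F_I(\beta)$. Its validity gives $F_I(U_Ib)\le v(b)$.

It remains to show that equality holds for some $I$. Given $b$, choose a minimal set $I$ whose rows have optimal value $v(b)$. It is critical, so it is among the sets considered above. Let $z^*$ be optimal for it, and let $\sigma^*_j=v(b)+a_j^Tz^*$ for $j\le r+d$. The vector $\sigma^*$ is genuine, and $\delta^T\sigma^*=v(b)$. By Lemma 2(c),

$$0\le\sigma^*_j-\beta_j\le\Delta$$

for $j\le r$. The same holds for $j>r$, because these rows are convex combinations of the first $r$.

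Suppose that $F_I(\beta)<v(b)$. Then some $\sigma\in\Lambda$ has $\sigma\ge\beta$ and $\delta^T\sigma<v(b)$. Hence

$$\delta^T(\sigma-\beta)<\delta^T(\sigma^*-\beta)\le\Delta,$$

and so $0\le\sigma_j-\beta_j\le\Delta/\varepsilon$ for all $j$. It follows that $\|\sigma-\sigma^*\|_\infty\le R$. By Lemma 1, $\sigma-\sigma^*$ is genuine, and therefore so is $\sigma$. Write $\sigma_j=\tau+a_j^Tz$ with $z$ integral. Then $(\tau,z)$ satisfies the rows of $I$, and $\tau=\delta^T\sigma<v(b)$. This contradicts the choice of $I$. □

The recourse assumption cannot simply be dropped, since mixing functions are continuous and the value function $\lceil b\rceil$ is not. For a fixed right-hand side, however, it is not needed. To show this we use Meyer's theorem [18]: if $Q$ is a rational polyhedron and $X(Q)\ne\emptyset$, then $\operatorname{conv}X(Q)$ is a rational polyhedron with the same recession cone as $Q$.

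**Theorem 2** *Let $Q=\{(z,w)\in\mathbb R^d\times\mathbb R^p:Az+Gw\ge b\}$ with rational data. If $X(Q)\ne\emptyset$, every rational inequality valid for $X(Q)$ is a mixing cut for $Q$. The relaxation has at most $2^d+d$ rows, each a nonnegative combination of the constraints of $Q$. If $X(Q)=\emptyset$, the same holds for the inequality $0\ge1$. In both cases, finitely many such cuts describe $\operatorname{conv}X(Q)$.*

**Proof** Let $c^Tz+h^Tw\ge\gamma$ be the inequality, and let

$$Q'=\{(z,w,w_0):\ Az+Gw+w_0\mathbf 1\ge b,\ w_0\ge0\},$$

with $w_0$ continuous. Then $\operatorname{conv}X(Q')$ is a nonempty rational polyhedron, and its face $w_0=0$ is $\operatorname{conv}X(Q)\times\{0\}$.

There is a rational $M\ge0$ such that $c^Tz+h^Tw+Mw_0\ge\gamma$ is valid for $X(Q')$. If $X(Q)\ne\emptyset$, minimize $c^Tz+h^Tw$ over $\operatorname{conv}X(Q')$ subject to $w_0\le0$, and take for $M$ an optimal dual multiplier of the last constraint. If $X(Q)=\emptyset$, the minimum of $w_0$ over $\operatorname{conv}X(Q')$ is positive, and we take its reciprocal.

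The problem of minimizing $c^Tz+h^Tw+Mw_0$ over $X(Q')$ has complete continuous recourse. Its LP relaxation has a finite value by Meyer's theorem. So Theorem 1 gives a mixing cut $c^Tz+h^Tw+Mw_0\ge\gamma'$ for $Q'$ with $\gamma'\ge\gamma$. Setting $w_0=0$ in the relaxation, and lowering $\alpha$ in (2), gives the required cut for $Q$. The last assertion follows from Meyer's theorem. □

## 4 The Number of Nondivisible Capacities

In this section we show that exponential width is necessary. We first treat one round of cuts, for which we also bound the fraction of the integrality gap that can be closed. We then treat any finite number of rounds. Our polyhedra are cones over lattice-free polytopes, the kind of example used in [8, 16] against disjunctions with few terms. A different argument is needed here, because a mixing cut of small width may have any number of rows.

**Theorem 3** *Let $d\ge5$, $f=\frac12\mathbf 1$, and $Q=\{(z,t)\in\mathbb R^d\times\mathbb R:t+\|z-f\|_1\le d/2\}$, so that the maximum of $t$ is $d/2$ over $Q$ and $0$ over $X(Q)$. Then $\mathcal M_\kappa(Q)$ contains $(f,t)$ for*

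$$t=\frac d2-\max\Big\{2,\sqrt{\tfrac d2\ln\kappa}\Big\}.$$

*If $\kappa<2^d$, it also contains $(f,2^{-d-1})$.*

**Proof** Consider a mixing cut of width at most $\kappa$, with slacks $s_j=g_j(z)-\mu t$, where $g_j$ is affine with gradient $a_j$. Since $t$ is unbounded below on $Q$, we have $\mu\ge0$. If $\mu=0$, each $g_j$ is nonnegative on $\mathbb R^d$ and hence constant, so the cut holds everywhere. We may therefore scale the relaxation so that $\mu=1$. Then $g_j(f)\ge d/2$ and $\|a_j\|_\infty\le1$.

Call row $j$ *large* if $B_j>2$. By (F1), two large rows have the same gradient if one capacity divides the other. So the set $\mathcal A$ of gradients of large rows has at most $\kappa$ elements. If there is no large row, put $\mathcal A=\{0\}$. For $z\in\{0,1\}^d$, let $\rho(z)=\max_{a\in\mathcal A}a^T(f-z)$, and let $\bar\rho$ be the average of these $2^d$ numbers.

The large rows have nonnegative slack at $(z,d/2-\rho(z))$. Reduce the other slacks as in (F2), and average over $z$. The resulting vector satisfies (2). Its entry for a large row is $s_j(f,d/2-\bar\rho)$. Any other entry is at most $2\le s_j(f,d/2-2)$. Since $\delta\ge0$, the cut holds at $(f,t)$ whenever $t\le d/2-\max\{2,\bar\rho\}$.

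For $\eta>0$ and $a\in\mathcal A$, the average of $e^{\eta a^T(f-z)}$ is $\prod_l\cosh(\eta a_l/2)\le e^{\eta^2d/8}$. Jensen's inequality gives $e^{\eta\bar\rho}\le\kappa e^{\eta^2d/8}$. Optimizing over $\eta$ yields $\bar\rho\le\sqrt{(d/2)\ln\kappa}$, which proves the first assertion.

Next, $\rho(z)\le d/2$ for all $z$. The inequality $a^T(f-z)>(d-1)/2$ forces every term $a_l(f_l-z_l)$ to be positive, so for each $a$ it holds for at most one $z$. If $\kappa<2^d$, some $z$ therefore has $\rho(z)\le(d-1)/2$, and $\bar\rho\le d/2-2^{-d-1}$. Since $d\ge5$, the second assertion follows. □

Thus one round of width $\kappa$ closes at most the fraction $\max\{4/d,\sqrt{2\ln\kappa/d}\}$ of this gap. By Theorems 2 and 3, for $d\ge5$ the least width that always gives the hull of a rational MIP in one round lies between $2^d$ and $2^d+d$.

For repeated rounds we need a lattice-free polytope with integral vertices. Let $d\ge2$ and $D=\{1,\dots,d-1\}$. Let $\mathcal L$ consist of the $2^{d-1}+1$ affine functions

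$$\ell_*(z)=2-z_d,\qquad\ell_T(z)=\sum_{l\in D\setminus T}z_l+\sum_{l\in T}(z_d-z_l)\quad(T\subseteq D),$$

and let $L=\{z:\ell(z)\ge0\ \ \forall\ell\in\mathcal L\}$.

**Lemma 3**

*(a) $L$ is a polytope with integral vertices, and no integer point makes all $\ell\in\mathcal L$ positive.*

*(b) For each $\ell\in\mathcal L$ there is an integer point $z^\ell$ at which $\ell$ vanishes and all other members of $\mathcal L$ are positive.*

*(c) Let $\ell\ne\ell'$ be in $\mathcal L$, and let $\mu,\mu'>0$. If $\mu\nabla\ell-\mu'\nabla\ell'\in\mathbb Z^d$, then $\mu\max_L\ell\ge2$.*

**Proof** We have

$$\min_T\ell_T(z)=\frac{(d-1)z_d}2-\sum_{l\in D}\Big|z_l-\frac{z_d}2\Big|.$$

So $L$ is the pyramid with apex $0$ and base vertices $(\mathbf 1\pm(d-1)e_l,\,2)$, where $e_l$ is a unit vector of $\mathbb R^{d-1}$. An integer point that makes all $\ell$ positive must have $z_d=1$, but then the displayed minimum is at most 0. This proves (a).

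For (b), take $(\mathbf 1,2)$ for $\ell_*$, and take the incidence vector of $T$ followed by 1 for $\ell_T$.

For (c), note that $\max_L\ell_*=2$ and $\max_L\ell_T=2(d-1)$. The gradient of $\ell_T$ has entries $-1$ on $T$, entries $1$ on $D\setminus T$, and last entry $|T|$. If one of the two functions is $\ell_*$, the first and last coordinates show that $\mu$ and $\mu'$ are integers, and we are done.

Otherwise let $\ell=\ell_T$ and $\ell'=\ell_{T'}$. A coordinate on which $T$ and $T'$ differ gives $\mu+\mu'\in\mathbb Z$. If they also agree on some coordinate of $D$, then $d\ge3$ and $\mu-\mu'\in\mathbb Z$, so $\mu\ge1/2$. If they do not, then $|T|+|T'|=d-1$, and the last coordinate gives

$$(d-1)\mu=(\mu|T|-\mu'|T'|)+(\mu+\mu')|T'|\in\mathbb Z.$$

In both cases $\mu\ge1/(d-1)$, as required. □

**Theorem 4** *Let $d\ge2$, $\kappa\le2^{d-1}$, and $Q=\{(z,t)\in\mathbb R^d\times\mathbb R:t\le\ell(z)\ \ \forall\ell\in\mathcal L\}$. Then $t\le0$ is valid for $X(Q)$, but a point with $t>0$ remains after any finite number of applications of $\mathcal M_\kappa$ to $Q$.*

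**Proof** Validity follows from Lemma 3(a). Let $Y=L\cap\mathbb Z^d$, let $N=|Y|$, and let $f$ be the average of the points of $Y$. Every $\ell$ is positive at $f$, so $Q$ contains $(f,\eta)$ for some $\eta>0$.

By induction, it suffices to prove the following. If $K$ is convex, $X(Q)\subseteq K\subseteq Q$, and $(f,\eta)\in K$ with $\eta>0$, then $(f,\varepsilon)\in\mathcal M_\kappa(K)$ for some $\varepsilon>0$.

Suppose not. Since $(f,0)\in K$, each point $(f,\varepsilon)$ with $0<\varepsilon\le\eta/(4N)$ lies in $K$, and so it violates a mixing cut of width at most $\kappa$. Fix such an $\varepsilon$ and such a cut.

*Step 1: normalization.* The common coefficient of $t$ in the slacks is nonpositive, because $t$ is unbounded below on $X(Q)$ for fixed $z$. The cut holds at $(f,0)$ and fails at $(f,\varepsilon)$, so this coefficient is negative and $\delta\ne0$. We scale so that $s_j=g_j(z)-t$ and $\sum_j\delta_j=1$.

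Each $g_j$ is nonnegative on $L$ and has $g_j(f)\ge\eta$. Also $g_j(z)\ge\min_\ell\ell(z)$ for all integral $z$. Moving along the coordinate axes, we obtain $\|\nabla g_j\|_\infty\le d$.

The cut reads $t\le\phi(z)$, where $\phi=\sum_j\delta_jg_j-\alpha$. We have $\phi\ge0$ on $Y$ and

$$\sum_{z\in Y}\phi(z)=N\phi(f)<N\varepsilon.\tag{8}$$

*Step 2: long rows carry little weight.* Let $m_j=\max_Yg_j=\max_Lg_j\ge\eta$. Call row $j$ *long* if $m_j\ge B_j$, and *short* otherwise. For $z\in Y$, apply (F2) at $(z,0)$, reducing all slacks. This gives

$$\sum_j\delta_jB_j\lfloor g_j(z)/B_j\rfloor\le\phi(z).$$

All terms are nonnegative. Summing over $Y$ and using (8), we get $\sum_j\delta_jB_j\lfloor m_j/B_j\rfloor<N\varepsilon$. For a long row, $B_j\lfloor m_j/B_j\rfloor$ is at least $B_j$ and at least $m_j/2\ge\eta/2$. Hence

$$\sum_{j\text{ long}}\delta_jB_j<N\varepsilon,\qquad\sum_{j\text{ long}}\delta_j<\frac{2N\varepsilon}\eta\le\frac12.\tag{9}$$

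*Step 3: each facet of $L$ has a nearly tight short row.* By (9), short rows exist. Fix $\ell\in\mathcal L$, and let $\tau\ge0$ be the least value of $g_j(z^\ell)$ over the short rows. Apply (F2) at $(z^\ell,\tau)$, reducing only the long slacks. By (9),

$$\alpha\le\sum_{j\text{ short}}\delta_j\big(g_j(z^\ell)-\tau\big)+N\varepsilon\le\alpha+\phi(z^\ell)-\frac\tau2+N\varepsilon.$$

By (8), $\tau\le4N\varepsilon$. So there is a short row, whose function and capacity we denote by $g_\ell$ and $B_\ell$, with $0\le g_\ell(z^\ell)\le4N\varepsilon$.

*Step 4: passage to the limit.* Since $|\mathcal L|>\kappa$, there are $\ell\ne\ell'$ with $B_\ell|B_{\ell'}$. By (F1),

$$\nabla g_\ell-\nabla g_{\ell'}=B_\ell W\quad\text{for some }W\in\mathbb Z^d.\tag{10}$$

By Steps 1 and 3, the coefficients of $g_\ell$ and $g_{\ell'}$ are bounded independently of $\varepsilon$. Let $\varepsilon\to0$ along a sequence on which the pair $(\ell,\ell')$ is fixed and both functions converge. The limit of $g_\ell$ is nonnegative on $L$, vanishes at $z^\ell$, and is at least $\eta$ at $f$. By Lemma 3(b), it equals $\mu\ell$ with $\mu>0$. Likewise, $g_{\ell'}$ tends to $\mu'\ell'$ with $\mu'>0$.

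The vector $\mu\nabla\ell-\mu'\nabla\ell'$ is nonzero, since otherwise scaling down $\mu$ and $\mu'$ would contradict Lemma 3(c). So $W\ne0$ eventually, and (10) gives $B_\ell\le2d$. Also $B_\ell>\max_Lg_\ell\ge\eta$, so $W$ is bounded. On a subsequence, $W$ is constant and $B_\ell$ tends to some $B\ge\mu\max_L\ell$. Then

$$\frac\mu B\nabla\ell-\frac{\mu'}B\nabla\ell'=W\in\mathbb Z^d,\qquad\frac\mu B\max_L\ell\le1.$$

This contradicts Lemma 3(c). □

**Example 1 (Continued)** For $d=2$, the polyhedron of Theorem 4 is that of Example 1 after a unimodular change of variables. So $t\le0$, which we obtained from four capacities in one step, cannot be obtained in finitely many rounds from divisible capacities, or even from unions of two divisible chains. □

## 5 Pure Integer Programs and Further Research

In this section we show that for bounded pure integer programs a much smaller departure from divisibility suffices. In Theorem 5 we obtain the whole integer hull from one relaxation that has a single capacity outside a divisible chain. In Proposition 2 we show that this capacity is needed. We end with open questions.

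The first step of the next proof is the classical aggregation of equations; see Bradley [4].

**Theorem 5** *Let $Q=\{z\in\mathbb R^d:z\ge0,\ Az\ge b\}$ be a nonempty polytope with integer data and $r$ inequalities in all. One can compute in polynomial time positive integers $M_2|\cdots|M_r$ and $q$, an integer $\gamma$, and an injective affine map $\varphi:z\mapsto(x,y)$ with integer coefficients, with the following properties. The map $\varphi$ and the set*

$$S_+=\{(x,y)\in\mathbb R_+\times\mathbb Z^r:\ x+M_{i+1}y_i\ge0\ \ (i<r),\ \ x+qy_r\ge\gamma\}$$

*form a mixing relaxation of $Q$, and*

$$\varphi\big(\operatorname{conv}(Q\cap\mathbb Z^d)\big)=\varphi(\mathbb R^d)\cap\operatorname{conv}S_+.$$

*Moreover, this set is a (possibly empty) face of $\operatorname{conv}S_+$.*

**Proof** Let $u(z)=(z,Az-b)\in\mathbb R^r$. The affine space $u(\mathbb R^d)$ is defined by $r-d$ equations $E_l(u)=0$ with integer coefficients, and its nonnegative integer points form $u(Q\cap\mathbb Z^d)$. Since $Q$ is nonempty and bounded, Stiemke's lemma gives a positive integer vector $\lambda$ such that $\lambda^Tu(z)$ is a constant $\omega\ge0$. Put $E_{r-d+1}(u)=\lambda^Tu-\omega$.

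Let the integer $C$ exceed twice the absolute value of every coefficient of the $E_l$, and of every value they take on $[0,\omega]^r$. Define $\nu$ and $\nu_0$ by

$$\nu^Tu-\nu_0=\sum_{l=1}^{r-d+1}C^{l-1}E_l(u).$$

The last term dominates, so $\nu>0$. At an integer point of $[0,\omega]^r$, the sum vanishes only if every $E_l$ does. Choose $q>1$ with $q\equiv1\pmod{\nu_1\cdots\nu_r}$ and $q>|\nu^Tu-\nu_0|$ on $[0,\omega]^r$. Then

$$u\in\mathbb Z^r_+,\quad\lambda^Tu\le\omega,\quad\nu^Tu\equiv\nu_0\pmod q\qquad\Longrightarrow\qquad u\in u(Q\cap\mathbb Z^d).\tag{11}$$

The numbers $\nu_1,\dots,\nu_r$ are invertible modulo $q$. Put $M_1=1$ and $M_{i+1}=k_iM_i$, where $k_i$ is the least integer with $k_i>\lambda_{i+1}$ and $k_i\nu_i\equiv\nu_{i+1}\pmod q$. Then $\nu_1M_i\equiv\nu_i\pmod q$. Choose $\gamma\in\{0,\dots,q-1\}$ with $\nu_1\gamma\equiv\nu_0\pmod q$. All these numbers can be computed in polynomial time, by linear programming and the Euclidean algorithm.

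On the hyperplane $x+qy_r=\gamma$ we use the affine coordinates $u_i=(s_i-s_{i-1})/M_i$, where $s_0=0$, $s_i=x+M_{i+1}y_i$ for $0<i<r$, and $s_r=x$. Thus

$$x=\sum_{l=1}^rM_lu_l,\qquad y_i=-\sum_{l>i}\frac{M_l}{M_{i+1}}u_l\quad(i<r),\qquad y_r=\frac{\gamma-x}q.\tag{12}$$

The vector $y$ is integral iff $u$ is integral and $\nu^Tu\equiv\nu_0\pmod q$. Define $\varphi$ by substituting $u(z)$ into (12). It is injective, and it maps integer points to integer points, so its coefficients are integers. On $Q$ we have $s_i=\sum_{l\le i}M_lu_l\ge0$. So $\varphi$ gives a mixing relaxation.

Now consider a point of $S_+$ on the hyperplane with $\lambda^Tu\le\omega$. We have

$$\lambda^Tu=\sum_{i=1}^{r-1}\Big(\frac{\lambda_i}{M_i}-\frac{\lambda_{i+1}}{M_{i+1}}\Big)s_i+\frac{\lambda_r}{M_r}x,$$

and all coefficients are positive by the choice of $k_i$. Replace each $s_i$, $0<i<r$, by $x\bmod M_{i+1}$. This gives a point of $S_+$ on the hyperplane whose coordinates $u'$ are the mixed-radix digits of $x$. So $u'\ge0$ and $\lambda^Tu'\le\lambda^Tu$, with equality only if $u'=u$. By (11), $u'\in u(Q\cap\mathbb Z^d)$. Hence $\lambda^Tu'=\omega$, and $u=u'$.

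It follows that $\lambda^Tu\ge\omega$ is valid on the face $x+qy_r=\gamma$ of $\operatorname{conv}S_+$, and that equality defines the face $\varphi(\operatorname{conv}(Q\cap\mathbb Z^d))$. Since $\varphi(\mathbb R^d)$ satisfies both equations, the proof is complete. □

Applied to 0–1 programs, Theorem 5 sharpens [13]: optimization over the mixing set is NP-hard even when deleting one row leaves divisible capacities. It also rules out compact descriptions in this case. The correlation polytope on $k$ nodes is the integer hull of $O(k^2)$ inequalities, and its extended formulations have size $2^{\Omega(k)}$ [14]. So some of the polyhedra $\operatorname{conv}S_+$ require extended formulations of size $2^{\Omega(\sqrt r)}$.

Without the extra capacity the cuts are shallow, regardless of the length of the chain.

**Proposition 2** *If a convex set $K\subseteq\mathbb R^d$ contains $\{z:\|z-f\|_1\le3\}$, then $f\in\mathcal M_1(K)$.*

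**Proof** Consider a relaxation with divisible capacities and slacks $s_j(z)=a_j^Tz-\beta_j$. Then $s_j(f)\ge3\|a_j\|_\infty$. Since $\delta\ge0$ in (2), it suffices to find $x$ with

$$(x-\beta_j)\bmod B_j\le s_j(f)\quad\text{for all }j.$$

Rows with $s_j(f)\ge B_j$ impose nothing, and we discard them. Among the others, we replace all rows with a common gradient by one row that has their largest $\beta_j$ and their largest capacity. The condition for the new row implies the conditions for the old ones, and the new row still has $s_j(f)<B_j$.

Number the remaining rows so that $B_1|B_2|\cdots$. Their gradients are distinct, so (F1) gives

$$s_j(f)+s_{j-1}(f)\ge3\|a_j-a_{j-1}\|_\infty\ge3B_{j-1}.$$

Thus $B_j>s_j(f)>2B_{j-1}$ for $j\ge2$, and consequently $s_j(f)\ge B_1+\cdots+B_{j-1}$ for all $j$. Start from any $x$ and go through the rows in decreasing order. At row $j$, increase $x$ by less than $B_j$ so that $x\equiv\beta_j\pmod{B_j}$. At the end, $(x-\beta_j)\bmod B_j\le B_1+\cdots+B_{j-1}\le s_j(f)$. □

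For instance, $\{z:\|z-\frac12\mathbf 1\|_1\le(d-1)/2\}$ contains no integer point, yet it is still nonempty after $\lfloor(d-1)/6\rfloor$ rounds of mixing cuts with divisible capacities. After an integral translation, Theorem 5 empties it in one round.

Three questions remain open. The first is the least width that guarantees convergence in finitely many rounds for all rational MIPs. For $d\ge2$, Theorems 2 and 4 place it between $2^{d-1}+1$ and $2^d+d$. The second is how small the capacities can be. Those of Lemma 1 are large, whereas in Example 1 none exceeds 13. The third is computational. Example 1 shows that four rows with nondivisible capacities already give a cut of infinite MIR rank, and it would be interesting to know whether such small relaxations can be found and used effectively in branch-and-cut.

## References

[1] G. Averkov, A. Basu, and J. Paat, "Approximation of Corner Polyhedra with Families of Intersection Cuts," *SIAM Journal on Optimization* 28, 904-929 (2018).

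[2] C.E. Blair, "A Closed-Form Representation of Mixed-Integer Program Value Functions," *Mathematical Programming* 71, 127-136 (1995).

[3] C.E. Blair and R.G. Jeroslow, "The Value Function of an Integer Program," *Mathematical Programming* 23, 237-273 (1982).

[4] G.H. Bradley, "Transformation of Integer Programs to Knapsack Problems," *Discrete Mathematics* 1, 29-45 (1971).

[5] M. Conforti, M. Di Summa, and L.A. Wolsey, "The Mixing Set with Divisible Capacities," in *Proceedings of IPCO 2008*, Lecture Notes in Computer Science 5035, Springer, 2008, pp. 435-449.

[6] M. Conforti and G. Zambelli, "The Mixing Set with Divisible Capacities: A Simple Approach," *Operations Research Letters* 37, 379-383 (2009).

[7] W. Cook, A.M.H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity Theorems in Integer Linear Programming," *Mathematical Programming* 34, 251-264 (1986).

[8] W. Cook, R. Kannan, and A. Schrijver, "Chvátal Closures for Mixed Integer Programming Problems," *Mathematical Programming* 47, 155-174 (1990).

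[9] S. Dash, N.B. Dobbs, O. Günlük, T.J. Nowicki, and G.M. Świrszcz, "Lattice-Free Sets, Multi-Branch Split Disjunctions, and Mixed-Integer Programming," *Mathematical Programming* 145, 483-508 (2014).

[10] S. Dash and O. Günlük, "On Mixing Inequalities: Rank, Closure, and Cutting-Plane Proofs," *SIAM Journal on Optimization* 20, 1090-1109 (2009).

[11] A. Del Pia and R. Weismantel, "On Convergence in Mixed Integer Programming," *Mathematical Programming* 135, 397-412 (2012).

[12] J.-P. Doignon, "Convexity in Cristallographical Lattices," *Journal of Geometry* 3, 71-85 (1973).

[13] F. Eisenbrand and T. Rothvoss, "New Hardness Results for Diophantine Approximation," in *Proceedings of APPROX 2009*, Lecture Notes in Computer Science 5687, Springer, 2009, pp. 98-110.

[14] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf, "Exponential Lower Bounds for Polytopes in Combinatorial Optimization," *Journal of the ACM* 62, Article 17 (2015).

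[15] O. Günlük and Y. Pochet, "Mixing Mixed-Integer Inequalities," *Mathematical Programming* 90, 429-457 (2001).

[16] M. Jörg, "k-Disjunctive Cuts and a Finite Cutting Plane Algorithm for General Mixed Integer Linear Programs," arXiv:0707.3945 (2007).

[17] H. Marchand and L.A. Wolsey, "Aggregation and Mixed Integer Rounding to Solve MIPs," *Operations Research* 49, 363-371 (2001).

[18] R.R. Meyer, "On the Existence of Optimal Solutions to Integer and Mixed-Integer Programming Problems," *Mathematical Programming* 7, 223-235 (1974).

[19] G.L. Nemhauser and L.A. Wolsey, "A Recursive Procedure to Generate All Cuts for 0–1 Mixed Integer Programs," *Mathematical Programming* 46, 379-390 (1990).

[20] H.P. Williams and J.N. Hooker, "Integer Programming as Projection," *Discrete Optimization* 22, 291-311 (2016).

[21] M. Zhao and I.R. de Farias Jr., "The Polar of a Simple Mixed-Integer Set," manuscript, State University of New York at Buffalo (2005).

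[22] M. Zhao and I.R. de Farias Jr., "The Mixing-MIR Set with Divisible Capacities," *Mathematical Programming* 115, 73-103 (2008).
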